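# INSTANCE-OPTIMAL COMPRESSION OF SIGNED DETERMINANTAL EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Signed determinantal evidence pooling (DENO) scores a bag of instances by a difference of two log-determinants. Its stability theorem replaces each group of similar instances by one source, at a cost bounded by a spectral residual plus a term linear in the variation of evidence. We determine the best possible cost for every group and every number of sources. An explicit spectral tail $\mathcal T(s)$ governs the problem. We construct $s$ sources whose error is at most $6\mathcal T(s)$, whatever the rest of the bag contains. Conversely, if evidence is confined to $[-B,B]$ with $B\ge1$, every choice of $s$ sources from the span of the group has error at least $\mathcal T(s)/29$ in some positive semidefinite context. The converse also holds on degree-normalized Gaussian bags, with a constant depending on the group size, the dimension and $B$. As consequences, replicas reduce exactly even when their evidence differs, the one-source error becomes second order, and two sources per group remove the evidence-variation term altogether. We also find the sharp constants for the original DENO compression.

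## 1 INTRODUCTION

In multiple-instance learning, one prediction is made from a whole bag of instances, many of which may be near copies of each other. A pooling rule that discounts repetition should allow such a group to be replaced by a few representatives, or *sources*. A useful replacement is built from the group alone and stays accurate whatever else is in the bag. We ask how accurate a replacement of a given size can be.

Anonymous (2026) introduced the DENO operator $\mathcal A(L,e)$, where $L$ is a normalized similarity kernel and $e$ is a vector of signed evidence. Their Theorem 1 merges exact replicas with equal evidence. Their Theorem 2 keeps the leading eigenvector of each group and gives, in notation recalled in Sec. 2.1,

$$|\mathcal A(L,e)-\mathcal A(H_{\rm comp},a)|\le 2e^{B/2}\Big[R_{\rm spec}+\sum_j\delta_j\operatorname{tr}L_{jj}\Big].\tag{1}$$

Here $R_{\rm spec}$ is the discarded spectral mass and $\delta_j$ is the variation of evidence in group $j$. To our knowledge, (1) is the only earlier near-redundancy bound for this operator, and no lower bound was known.

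For a single log-determinant, low-rank approximation is well understood (Saibaba et al., 2017; Persson & Kressner, 2023; Cortinovis & Toni, 2026). Spectral truncation of a single matrix is optimal for a wide class of affine-invariant losses (Spantini et al., 2015). DENO involves two matrices, which generally do not commute and must share their sources. Shared subspaces have been studied under Frobenius loss (Wang et al., 2011) and for volume objectives (Peregudin, 2026). We borrow from Wang et al. the idea of diagonalizing a sum of squared matrices, and we damp the squares to suit the log-determinant. Requiring a summary to survive arbitrary additions follows the model of composable core-sets (Indyk et al., 2020).

We make four contributions. First, we give a compression to any number $s$ of sources per group, with error at most $6\mathcal T(s)$ for each group and no assumption on the evidence. Second, we prove matching lower bounds for each individual group, both in general contexts and on Gaussian bags. Third, we express the result in the parameters of (1). For a group with residual $R$ and variation $\delta$, the rate $R+\delta$ improves to $R+\delta\sqrt R$ with one source, which is optimal, and to $R$ with two. Finally, for the unchanged pair $(H_{\rm comp},a)$, we strengthen (1) term by term and obtain the sharp bound $4\sinh(B/2)R_{\rm spec}+\sum_j\delta_j$.

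## 2 Compressing Signed Determinantal Evidence

### 2.1 Problem Setup and Source Representation

For a positive semidefinite (PSD) matrix $L$ and $D_\pm=\operatorname{diag}(e^{\pm e_i/4})$, the DENO operator is

$$\mathcal A(L,e)=2\big[\log\det(I+D_+LD_+)-\log\det(I+D_-LD_-)\big].$$

A *Gaussian bag* has representations $m_i\in\mathbb R^d$ and kernel

$$C_{ii'}=e^{-\|m_i-m_{i'}\|^2/2\ell^2},\qquad d_i=\sum_{i'}C_{ii'},\qquad L_{ii'}=C_{ii'}/\sqrt{d_id_{i'}}.$$

Such an $L$ is PSD and has operator norm $1$.

Partition the bag into groups $G_1,\dots,G_J$. Let $\lambda_{j1}\ge\lambda_{j2}\ge\cdots$ be the eigenvalues of the diagonal block $L_{jj}$, padded with zeros, and put

$$R_j(k)=\sum_{r>k}\lambda_{jr},\qquad R_{\rm spec}=\sum_jR_j(1).$$

In (1), $H_{\rm comp}=U^\top LU$, where column $j$ of $U$ is a unit leading eigenvector of $L_{jj}$, extended by zeros. The remaining parameters satisfy $|e_i-a_j|\le\delta_j$ for $i\in G_j$, and $|e_i|,|a_j|\le B$. We keep these conventions whenever $\delta_j$ and $B$ appear.

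Write $L$ as the Gram matrix of feature vectors $\phi_i$. A *source* is a pair $(\phi,v)$ of a vector and a real evidence value. For a finite family $\mathcal F$ of sources, define

$$K_\pm(\mathcal F)=\sum_{(\phi,v)\in\mathcal F}e^{\pm v/2}\phi\phi^\top .$$

By Sylvester's determinant identity, the operator applied to the Gram matrix and evidence of $\mathcal F$ equals

$$\mathcal A(\mathcal F)=2\big[\log\det(I+K_+(\mathcal F))-\log\det(I+K_-(\mathcal F))\big].\tag{2}$$

An *$s$-source replacement* of a group is a family of at most $s$ sources whose vectors lie in the span of the group's features. Their lengths and evidence are unrestricted. The sources outside the group form its *context*. The compression in (1) uses a one-source replacement for each group.

### 2.2 Joint Spectral Compression

Fix a group with feature span $V$ and operators $K_\pm$. Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of

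$$\Omega=K_+^2(I+K_+)^{-1}+K_-^2(I+K_-)^{-1},$$

and define the *joint spectral tail*

$$\boxed{\mathcal T(s)=\sum_{r>s}\operatorname{arcosh}(1+\theta_r/2).}\tag{3}$$

Let $\Pi$ project orthogonally onto the leading $\min\{s,\dim V\}$ eigenvectors of $\Omega$. Both operators $\widehat K_\pm=\Pi K_\pm\Pi$ are positive definite on the range of $\Pi$. On that range, take the eigendecomposition

$$\widehat K_-^{-1/2}\widehat K_+\widehat K_-^{-1/2}=\sum_re^{\hat a_r}o_ro_r^\top,\qquad\text{and set}\qquad \psi_r=e^{\hat a_r/4}\widehat K_-^{1/2}o_r .$$

Then $\sum_re^{\pm\hat a_r/2}\psi_r\psi_r^\top=\widehat K_\pm$ for both signs. The sources $(\psi_r,\hat a_r)$ are our replacement. Since $e^{\min e_i}K_-\preceq K_+\preceq e^{\max e_i}K_-$, each $\hat a_r$ lies between the smallest and largest evidence in the group.

Apply this to each group $j$ with a budget $s_j$, and write $\mathcal T_j$ for its tail. Expressing the new vectors in terms of the old ones gives a block-diagonal matrix $\widehat U$, a compressed kernel $\widehat H=\widehat U^\top L\widehat U$, and an evidence vector $\hat a$. Block $j$ of $\widehat U$ depends only on $L_{jj}$ and the evidence in $G_j$.

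### 2.3 Theoretical Guarantees

All proofs are in Appendix A.

**Arbitrary groups.** The upper bound needs neither bounded nor nearly constant evidence.

**Theorem 1 (Joint Spectral Stability).** *For every PSD matrix $L$, evidence vector $e$, partition and budgets $s_j$,*

$$\boxed{|\mathcal A(L,e)-\mathcal A(\widehat H,\hat a)|\le6\sum_j\mathcal T_j(s_j).}$$

The tail $\mathcal T_j(s)$ vanishes exactly when $\operatorname{rank}L_{jj}\le s$. Every group therefore reduces without error to as many sources as its rank, whatever its evidence.

**Optimality for each group.** No replacement does substantially better, even if it may add a constant $b$ to the score.

**Theorem 2 (Instance-Wise Converse).** *Let a group $\mathcal G$ have a Gram matrix of norm at most $1$ and evidence in $[-B,B]$. Let $\mathcal G'$ be any $s$-source replacement, let $b\in\mathbb R$, and let $0<\eta\le1$. There is a context $\mathcal C$, with evidence in $[-B,B]$ and a Gram matrix of norm at most $\eta$, such that*

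$$\boxed{|\mathcal A(\mathcal G\cup\mathcal C)-\mathcal A(\mathcal G'\cup\mathcal C)-b|\ge\frac{\eta\tanh(B/2)}{13}\,\mathcal T(s).}$$

Take $\eta=1$ and $B\ge1$. The least worst-context error of an $s$-source replacement then lies between $\mathcal T(s)/29$ and $6\mathcal T(s)$. If the group's leading eigenvalue $\lambda_1$ is below $1$, choosing $\eta=1-\lambda_1$ also keeps the norm of the whole kernel at most $1$.

These contexts need not come from a Gaussian bag. The next result uses only Gaussian bags, and it lets the replacement depend on the entire kernel.

**Theorem 3 (Converse on Gaussian Bags).** *Fix $n,d\ge1$, $B>0$ and $\ell=1$. There are a finite multiset $\mathcal Y\subset\mathbb R^d$ and a constant $c=c(n,d,B)>0$ with the following property. Form a Gaussian bag from $\mathcal Y$ and any group $\mathcal G$ of $n$ points in $[-1,1]^d$ with evidence in $[-B,B]$. For every $s$, every $s$-source replacement $\mathcal G'$ and every $b\in\mathbb R$, some evidence in $[-B,B]$ on $\mathcal Y$ gives a context $\mathcal C$ with*

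$$\boxed{|\mathcal A(\mathcal G\cup\mathcal C)-\mathcal A(\mathcal G'\cup\mathcal C)-b|\ge c\,\mathcal T(s).}$$

The constant does not deteriorate as the points of the group approach each other. Thus $\mathcal T(s)$ gives the exact order of the error in the near-duplicate limit.

**Near-redundant groups.** The tail can be bounded by the quantities in (1).

**Proposition 1 (Explicit Rates).** *For every group and every $k\ge1$,*

$$\mathcal T_j(1)\le2\cosh(B/2)R_j(1)+\delta_j\sqrt{\lambda_{j2}}\,\min\big\{\cosh(B/4),\ \cosh(B/2)\sqrt{\lambda_{j1}}\big\},\tag{4}$$

$$\mathcal T_j(2k)\le2\cosh(B/2)R_j(k).\tag{5}$$

*If the bag is Gaussian and $G_j$ lies in a ball of radius $\rho_j\ell$, then for every integer $p\ge0$,*

$$R_j\Big(\tbinom{d+p}{p}\Big)\le e^{2\rho_j^2}\frac{\rho_j^{2p+2}}{(p+1)!}.\tag{6}$$

By (4), $\sum_j\mathcal T_j(1)$ never exceeds the right side of (1). If evidence is Lipschitz in the representation and groups have radius $\rho\ell$, then (1) is of order $\rho$, while Theorem 1 gives order $\rho^2$ with the same number of sources. By (5), two sources per group give

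$$|\mathcal A(L,e)-\mathcal A(\widehat H,\hat a)|\le12\cosh(B/2)R_{\rm spec},$$

with no dependence on $\delta_j$. By (5) and (6), for fixed $d$, $J$, $B$ and radii, error $\varepsilon$ is achieved with $O\big((\log(1/\varepsilon)/\log\log(1/\varepsilon))^d\big)$ sources, regardless of the size of the bag.

**The original compression.** Inequality (1) can also be improved without changing its left side.

**Theorem 4 (Sharp Leading-Eigenvector Bound).** *If $L$ is PSD and $\|L\|\le1$, then*

$$\boxed{|\mathcal A(L,e)-\mathcal A(H_{\rm comp},a)|\le2\sum_j\sum_{r\ge2}\log\big(1+2\sinh(B/2)\lambda_{jr}\big)+\sum_j\delta_j\min\{1,2\cosh(B/2)\lambda_{j1}\}.}$$

*In particular, the error is at most $4\sinh(B/2)R_{\rm spec}+\sum_j\delta_j$. For each $B>0$, neither coefficient in this last bound can be lowered, even on Gaussian bags.*

Each term in the box is at most the corresponding term of (1).

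### 2.4 Scores and Ordinal Boundaries

The full DENO score is $z=\beta\mathcal A(L,e)/\tau+(1-\beta)P(e)$, where $P(e)$ is the mean evidence, $\beta\in[0,1]$ and $\tau>0$. The mean is one number and can be stored exactly. The compressed score $\hat z$ then satisfies

$$|z-\hat z|\le\frac{6\beta}{\tau}\sum_j\mathcal T_j(s_j).$$

In the ordinal model, each boundary is compressed separately. The resulting bounds can be inserted directly into the label certificates of Anonymous (2026, Appendix A.4).

## 3 Examples

### 3.1 Replicas with Conflicting Evidence

Suppose the instances in each group share one representation. Let $\gamma_{j\pm}$ be the average of $e^{\pm e_i/2}$ over $G_j$. With one source per group, our compression is exact and takes the form

$$\hat a_j=\log(\gamma_{j+}/\gamma_{j-}),\qquad \widehat H=\Gamma H_{\rm comp}\Gamma,\qquad\Gamma=\operatorname{diag}\big((\gamma_{j+}\gamma_{j-})^{1/4}\big).$$

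Equal evidence within groups gives $\Gamma=I$ and recovers Theorem 1 of Anonymous (2026).

The rescaling is necessary. Take three replicas with evidence $(\delta,-\delta,v)$, where $\delta>0$, and group the first two. The true value and the unscaled compressed value are

$$2\log\frac{3+2\cosh(\delta/2)+e^{v/2}}{3+2\cosh(\delta/2)+e^{-v/2}}\qquad\text{and}\qquad2\log\frac{3+2e^{a/2}+e^{v/2}}{3+2e^{-a/2}+e^{-v/2}}.$$

Agreement at $v=0$ forces $a=0$, and the two then differ for every $v\ne0$.

### 3.2 A Near-Duplicate Pair

In Theorem 3, take two distinct points with evidence $\pm\delta$, where $0\le\delta\le B$. Let $R$ be the smaller eigenvalue of their block. Appendix A.5 shows that

$$\mathcal T(1)\asymp R+\delta\sqrt R,\tag{7}$$

with constants depending only on $d$ and $B$. Hence no one-source rule improves the rate $R+\delta\sqrt R$ on Gaussian bags. In particular, two is the smallest budget that permits an error of order $R$ for all bounded evidence.

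## 4 Discussion and Conclusion

The joint spectral tail determines, up to constants, how well each group can be compressed, and an explicit projection attains it. For bounded evidence and a budget of at least two sources, a small spectral residual is by itself enough for accurate compression.

We have not optimized the constants $6$ and $13$. The universal lower constant is proved for PSD contexts, while the Gaussian constant is not explicit and depends on the group size and dimension. Both converses concern replacements chosen without seeing the evidence in the context. The construction still needs the normalized kernel, so it does not remove the cost of computing degrees. All results describe a fixed model, and we report no experiments.

## A PROOFS OF THE GUARANTEES

### A.1 Setup and Trace Inequalities

Put $w=e^{B/2}$ and

$$f(x)=\operatorname{arcosh}(1+x/2)=2\operatorname{arsinh}(\sqrt x/2).$$

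This function is increasing and concave on $[0,\infty)$, with $f(0)=0$. It satisfies

$$f(x)\le\sqrt x,\qquad f(2x)\le\sqrt2f(x),\qquad f(\mu+\mu^{-1}-2)=|\log\mu|\quad(\mu>0).\tag{8}$$

For PSD $X,Y$, Rotfel'd's inequality for nonnegative concave functions gives $\operatorname{tr}f(X+Y)\le\operatorname{tr}f(X)+\operatorname{tr}f(Y)$ (see Bourin & Lee, 2012). We also use three consequences of the Courant–Fischer theorem:

- $\operatorname{tr}f$ is monotone in the PSD order.
- $\operatorname{tr}f(Z^\top XZ)\le\operatorname{tr}f(X)$ if $\|Z\|\le1$.
- $\lambda_r(QXQ)\ge\lambda_{r+s}(X)$ if $Q$ is an orthogonal projector of corank at most $s$.

For a PSD operator $K$ and an orthogonal projector $\Pi$, write $M=I+K$ and $Q=I-\Pi$, and define

$$t(K,\Pi)=\operatorname{tr}f\big(QK^2(I+K)^{-1}Q\big)=\operatorname{tr}f\big(Q(M+M^{-1}-2I)Q\big).$$

If $\operatorname{rank}\Pi\le s$, the facts above give

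$$\mathcal T(s)\le\operatorname{tr}f(Q\Omega Q)\le t(K_+,\Pi)+t(K_-,\Pi).\tag{9}$$

For the projector of Sec. 2.2, they give

$$t(K_\pm,\Pi)\le\operatorname{tr}f(Q\Omega Q)=\mathcal T(s).\tag{10}$$

### A.2 Joint Spectral Stability

The first lemma is a one-sided form of the known fact that PSD translations are nonexpansive in the invariant metrics of the positive definite cone (cf. Lee & Lim, 2008).

**Lemma 1.** *Let $M,M'\succ0$ and $E\succeq0$, and let $\mu_i$ be the eigenvalues of $M'^{-1}M$. Then*

$$\log\det(M+E)-\log\det(M'+E)\le\sum_i\max\{\log\mu_i,0\}.$$

*Proof.* After a congruence, $M'=I$. Let $Y$ be the positive part of $M-I$. Since $M\preceq I+Y$,

$$\frac{\det(M+E)}{\det(I+E)}\le\det\big(I+Y^{1/2}(I+E)^{-1}Y^{1/2}\big)\le\det(I+Y).\qquad\square$$

**Lemma 2.** *For all $K,E\succeq0$ and every orthogonal projector $\Pi$,*

$$-t(K,\Pi)\le\log\det(I+K+E)-\log\det(I+\Pi K\Pi+E)\le2t(K,\Pi).$$

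*Proof.* Write $M=I+K$ in blocks along the ranges of $\Pi$ and $Q$. Then $M':=I+\Pi K\Pi=\operatorname{diag}(M_{11},I)$. Put

$$X=M_{21}M_{11}^{-1/2},\qquad\Sigma=M_{22}-XX^\top.$$

The block inverse formula gives $\Sigma^{-1}=(M^{-1})_{22}\preceq I$. Hence $\Sigma\succeq I$, and

$$(M+M^{-1}-2I)_{22}=XX^\top+(\Sigma+\Sigma^{-1}-2I).$$

Both summands are PSD. By (8), monotonicity and Rotfel'd's inequality,

$$\max\{\operatorname{tr}f(XX^\top),\log\det\Sigma\}\le t(K,\Pi)\le\operatorname{tr}f(XX^\top)+\log\det\Sigma.\tag{11}$$

We compare $M$ with $M'$ through $M''=M-\operatorname{diag}(0,\Sigma-I)$. Its Schur complement is $I$, so $0\prec M''\preceq M$ and $\det M/\det M''=\det\Sigma$. Lemma 1 gives

$$0\le\log\det(M+E)-\log\det(M''+E)\le\log\det\Sigma.$$

Next,

$$M'^{-1/2}M''M'^{-1/2}=\begin{pmatrix}I&X^\top\\X&I+XX^\top\end{pmatrix}.$$

A singular value decomposition of $X$ splits this matrix into an identity block and one block $\left(\begin{smallmatrix}1&x\\x&1+x^2\end{smallmatrix}\right)$ for each nonzero singular value $x$. Such a block has determinant $1$ and trace $2+x^2$, so its eigenvalues are $e^{\pm f(x^2)}$. Applying Lemma 1 in both directions yields

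$$|\log\det(M''+E)-\log\det(M'+E)|\le\operatorname{tr}f(XX^\top).$$

Add the two estimates and use (11). $\square$

*Proof of Theorem 1.* Replace the groups one at a time. At step $j$, the other sources contribute a fixed PSD operator to each determinant in (2). By Lemma 2 and (10), each log-determinant decreases by an amount in $[-\mathcal T_j(s_j),2\mathcal T_j(s_j)]$. Their difference changes by at most $3\mathcal T_j(s_j)$, so $\mathcal A$ changes by at most $6\mathcal T_j(s_j)$. Sum over $j$. $\square$

### A.3 The Instance-Wise Converse

Both converses start from the same reduction. Let $\Pi$ project onto the span of the vectors in $\mathcal G'$, and let $Q=I-\Pi$. By (9), $t(K_\pm,\Pi)\ge\mathcal T(s)/2$ for at least one sign. Negating all evidence exchanges the signs and negates $\mathcal A$, so we may assume that the sign is $+$. With $M=I+K_+(\mathcal G)$ and $M'=I+K_+(\mathcal G')$, we have

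$$t:=t(K_+,\Pi)\ge\mathcal T(s)/2,\qquad I\preceq M\preceq(1+w)I,\qquad M'\succeq I,\qquad M'Q=Q.\tag{12}$$

We will vary the context's contribution to the first determinant while holding its contribution to the second fixed.

*Proof of Theorem 2.* Work in the span $V$ of the group. Let $(\mu_i,o_i)$ be an orthonormal eigensystem of $\Xi=M^{-1/2}M'M^{-1/2}$. By (12), $\mu_i\ge1/(1+w)$.

**Step 1: bounding $t$ by the $\mu_i$.** Put $Z=M^{1/2}Q$. Then $\Xi Z=M^{-1/2}Q$, and therefore

$$Z^\top\Xi Z=Q,\qquad Z^\top\Xi^2Z\preceq Q,\qquad(I-\Xi)Z=(M^{1/2}-M^{-1/2})Q.$$

The first two relations show that $Y=((\Xi+\Xi^2)/2)^{1/2}Z$ has norm at most $1$. The third gives

$$Q(M+M^{-1}-2I)Q=Y^\top\,2(I-\Xi)^2(\Xi+\Xi^2)^{-1}\,Y.$$

Hence $t\le\sum_if\big(2(1-\mu_i)^2/(\mu_i+\mu_i^2)\big)$. By (8), a term with $\mu_i\le1$ is at most $f(2(1-\mu_i)^2/\mu_i)\le\sqrt2\log(1/\mu_i)$. A term with $\mu_i\ge1$ is at most $\sqrt2(1-1/\mu_i)$. Thus

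$$t\le\sqrt2\sum_i\left|\int_1^{\mu_i}\frac{dx}{x\max\{1,x\}}\right|.\tag{13}$$

**Step 2: the contexts.** Let $\xi_i=\sqrt{\eta/(1+w)}\,M^{1/2}o_i$. For each $i$, put exactly one of the sources $(\xi_i,B)$ and $(\xi_i/w,-B)$ into $\mathcal C$. For every choice, the Gram matrix has norm at most $\|\sum_i\xi_i\xi_i^\top\|=\eta\|M\|/(1+w)\le\eta$.

Both options contribute $w^{-1}\xi_i\xi_i^\top$ to $K_-(\mathcal C)$, so that operator is the same for all choices. On the other hand,

$$K_+(\mathcal C)=M^{1/2}\Big(\sum_ic_io_io_i^\top\Big)M^{1/2},$$

where each $c_i$ is freely chosen from $\bar c=\eta w/(1+w)$ and $\underline c=\bar c\,w^{-4}$. By (2), the signed error is a constant plus $2\sum_i\log\frac{1+c_i}{\mu_i+c_i}$.

**Step 3: the range of the error.** Some choice makes the absolute error at least half of its range over all choices. That half equals

$$\sum_i\left|\int_1^{\mu_i}\frac{\bar c-\underline c}{(x+\underline c)(x+\bar c)}\,dx\right|.$$

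On each interval of integration, $\underline c\le1/(1+w)\le x$ and $\bar c\le1$. The denominator is therefore at most $4x\max\{1,x\}$. By (12) and (13), the sum is at least $(\bar c-\underline c)\mathcal T(s)/(8\sqrt2)$.

Finally, with $u=1/w$,

$$\bar c-\underline c=\eta\,\frac{1-u^4}{1+u}=\eta\tanh(B/2)\frac{(1+u^2)^2}{1+u}\ge\frac78\,\eta\tanh(B/2),$$

because $1+2u^2-\frac78(1+u)$ has negative discriminant. Since $64\sqrt2/7<13$, the theorem follows. $\square$

### A.4 The Converse on Gaussian Bags

*Proof of Theorem 3.* Constants implicit in $\lesssim$ and $\gtrsim$ depend only on $n,d,B$. Let

$$\kappa(m)=\big(e^{-\|m\|^2/2}m^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N_0^d}$$

be the Gaussian feature map. It is smooth as a map into the Hilbert space of square-summable sequences, and $\langle\kappa(m),\kappa(y)\rangle=e^{-\|m-y\|^2/2}$. Degree normalization only rescales features, so the group spans $V=\operatorname{span}\{\kappa(m_i)\}_{i\le n}$. Let $\Pi_V$ project onto $V$.

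**Step 1: a grid that works for all groups.** Let $\mathcal K=\{0,\dots,n-1\}^d$ and $y_0\in\mathbb R^d$. For $m\in[-1,1]^d$, let $z\in[e^{-1},e]^d$ be its coordinatewise exponential, and define

$$g(z)=e^{\|m\|^2/2-\langle m,y_0\rangle}\kappa(m).\qquad\text{Then}\qquad\langle g(z),\kappa(y)\rangle=e^{-\|y\|^2/2}z^{y-y_0}.$$

The points $z_1,\dots,z_n$ of the group take at most $n$ distinct values in each coordinate. Polynomial interpolation on the product of these value sets gives vectors $h_k$ with $g(z_i)=\sum_{k\in\mathcal K}z_i^kh_k$.

In Newton's form of the interpolant, the coefficients are mixed divided differences, which are bounded by the corresponding derivatives. The Newton basis polynomials have bounded coefficients. Hence, for every vector $x$,

$$|\langle h_k,x\rangle|\lesssim\|\langle g(\cdot),x\rangle\|_{C^{nd}([e^{-1},e]^d)},\tag{14}$$

however close the nodes are. Moreover, every $v\in V$ satisfies

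$$v=\sum_{k\in\mathcal K}e^{\|y_0+k\|^2/2}\langle v,\kappa(y_0+k)\rangle\,h_k,\tag{15}$$

since this linear identity holds for each $v=g(z_i)$.

First take $y_0=0$. For unit $v\in V$, (14) and (15) bound $|\langle v,\kappa(y)\rangle|$ by a constant times the $C^{nd}$ norm of $z\mapsto e^{-\|y\|^2/2}z^y$. That norm tends to zero as $\|y\|\to\infty$. We can therefore fix a translate $Y=y_0+\mathcal K$, depending only on $n$ and $d$, such that

$$\|\Pi_V\kappa(y)\|^2\le\tfrac12e^{-dn^2/2}\qquad\text{for all }y\in Y\text{ and all groups.}\tag{16}$$

Applying (14) and (15) with this new $y_0$ gives

$$\|v\|\lesssim\max_{y\in Y}|\langle v,\kappa(y)\rangle|\qquad(v\in V).\tag{17}$$

Let $\mathcal Y$ contain two copies of each point of $Y$.

**Step 2: two matrices with positive entries.** Every degree in the bag lies in $[1,n+2n^d]$. Let $\chi$ have columns $\kappa(y)/\sqrt{d_y}$ for $y\in Y$. With $M,M'$ as in (12), put

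$$S=\chi^\top M^{-1}\chi,\qquad S'=\chi^\top M'^{-1}\chi.$$

Both $I-M^{-1}$ and $I-M'^{-1}$ lie between $0$ and $\Pi_V$. Also $\langle\kappa(y),\kappa(y')\rangle\ge e^{-dn^2/2}$ on $Y$. By (16), all entries of $S$ and $S'$ lie between $e^{-dn^2/2}/(2n+4n^d)$ and $1$.

**Step 3: small error forces $S\approx S'$.** Let $\varepsilon$ be the maximum absolute error over all evidence in $[-B,B]$ on $\mathcal Y$. Since $\mathcal T(s)\lesssim1$, we may assume $\varepsilon\le1$.

Give the two copies of $y$ the evidence values $-2\log(1\pm x_y)$, where $0\le x_y\le1-1/w$. These values lie in $[-B,B]$. The two copies have total weight $2$ in $K_-$, whatever $x_y$ is. Their total weight in $K_+$ is $\sigma_y=2/(1-x_y^2)$. Thus $\sigma$ ranges over a fixed box with nonempty interior. By (2), the signed error is

$$2\log\frac{p(\sigma)}{\gamma\,q(\sigma)},\qquad p(\sigma)=\det(I+\operatorname{diag}(\sigma)S),\qquad q(\sigma)=\det(I+\operatorname{diag}(\sigma)S'),$$

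where $\gamma>0$ does not depend on $\sigma$.

On the box, $p\lesssim1$, so $|p-\gamma q|\lesssim\varepsilon$. By equivalence of norms on the space of multi-affine polynomials, every coefficient of $p-\gamma q$ is $O(\varepsilon)$. The constant coefficient gives $|1-\gamma|\lesssim\varepsilon$. The other coefficients then show that corresponding principal minors of $S$ and $S'$ differ by $O(\varepsilon)$. The minors of orders one and two give $|S_{yy'}^2-(S'_{yy'})^2|\lesssim\varepsilon$ for all $y,y'$. By Step 2, $\|S-S'\|\lesssim\varepsilon$.

**Step 4: conclusion.** The operator $\Delta=M^{-1}-M'^{-1}$ equals $\Pi_V\Delta\Pi_V$. By (17), $\chi^\top$ is bounded below on $V$. Hence $\|\Delta\|\lesssim\|\chi^\top\Delta\chi\|=\|S-S'\|\lesssim\varepsilon$. Since $M'Q=Q$,

$$(M^{1/2}-M^{-1/2})Q=-M^{1/2}\Delta Q.$$

This operator has rank at most $n$. By (8) and (12), $\mathcal T(s)\le2t\le2n\sqrt{1+w}\,\|\Delta\|\lesssim\varepsilon$. $\square$

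### A.5 Explicit Rates

*Proof of Proposition 1.* Drop the index $j$. Let $\Phi$ have the group's features as columns; we may assume $\Phi\ne0$. Let $\Pi_k$ project onto the leading $k$ eigenvectors of $\Phi\Phi^\top$, and put $Q_k=I-\Pi_k$. Since $K_++K_-\preceq2\cosh(B/2)\Phi\Phi^\top$,

$$\operatorname{tr}(Q_kK_+Q_k)+\operatorname{tr}(Q_kK_-Q_k)\le2\cosh(B/2)R(k).\tag{18}$$

**One source.** Fix a sign and write $K=\Phi W\Phi^\top$, where $W=\operatorname{diag}(e^{\pm e_i/2})$. Let $w_0$ and $w_1$ be the smallest and largest diagonal entries of $W$. Let $u$ be the unit leading eigenvector of $\Phi^\top\Phi$ corresponding to $\Pi_1$, and put $\bar w=u^\top Wu$.

Apply (11) with $\Pi=\Pi_1$. Here $\log\det\Sigma\le\operatorname{tr}(\Sigma-I)\le\operatorname{tr}(Q_1KQ_1)$, and $X$ is the vector

$$X=\sqrt{\frac{\lambda_1}{1+\bar w\lambda_1}}\;Q_1\Phi(W-\bar wI)u,$$

where we used $Q_1\Phi u=0$. Thus $t(K,\Pi_1)\le\|X\|+\operatorname{tr}(Q_1KQ_1)$.

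We have $\|Q_1\Phi\|^2=\lambda_2$. From $(w_1I-W)(W-w_0I)\succeq0$ we get the variance bound of Bhatia & Davis (2000),

$$\|(W-\bar wI)u\|^2\le(w_1-\bar w)(\bar w-w_0).$$

The right side is at most $\bar w(\sqrt{w_1}-\sqrt{w_0})^2$ and at most $(w_1-w_0)^2/4$. Therefore

$$\|X\|\le\sqrt{\lambda_2}\,\min\big\{\sqrt{w_1}-\sqrt{w_0},\ \sqrt{\lambda_1}(w_1-w_0)/2\big\}.$$

Let $v_0$ and $v_1$ be the smallest and largest evidence in the group, so $v_1-v_0\le2\delta$. Summed over the two signs, $\sqrt{w_1}-\sqrt{w_0}$ and $(w_1-w_0)/2$ give, respectively,

$$2\sinh\tfrac{v_1}4-2\sinh\tfrac{v_0}4\le\delta\cosh\tfrac B4,\qquad\sinh\tfrac{v_1}2-\sinh\tfrac{v_0}2\le\delta\cosh\tfrac B2.$$

Together with (9) and (18), this proves (4).

**An even number of sources.** Let $\Pi$ project onto the span of the leading $k$ eigenvectors of $K_+$ and the leading $k$ eigenvectors of $K_-$. Its rank is at most $2k$. By (8) and the facts in Appendix A.1,

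$$t(K_\pm,\Pi)\le\sum_{r>k}\log(1+\lambda_r(K_\pm))\le\sum_{r>k}\lambda_r(K_\pm)\le\operatorname{tr}(Q_kK_\pm Q_k).$$

Now (9) and (18) give (5).

**Gaussian tails.** We use the Taylor truncation of the improved fast Gauss transform (Yang et al., 2003). Translate the center of the ball to the origin and put $x_i=m_i/\ell$. Within the group,

$$C_{ii'}=e^{-\|x_i\|^2/2}e^{-\|x_{i'}\|^2/2}\sum_{q\ge0}\frac{\langle x_i,x_{i'}\rangle^q}{q!}.$$

Every term is PSD, and the terms with $q\le p$ have total rank at most $\binom{d+p}p$. Each diagonal entry of the remainder is at most $\rho^{2p+2}/(p+1)!$. Also $d_i\ge|G|e^{-2\rho^2}$. After normalization, the remainder thus has trace at most $e^{2\rho^2}\rho^{2p+2}/(p+1)!$. Weyl's inequalities give (6). $\square$

*Proof of (7).* The upper bound is (4). For the lower bound, let $\phi_1,\phi_2$ be the two features, and let $x$ be a unit vector in their span. Then $\langle x,\phi_1\rangle^2+\langle x,\phi_2\rangle^2\ge R$, so $\|K_+x\|\ge R/w$. Moreover,

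$$e^{\delta/2}K_+-e^{-\delta/2}K_-=2\sinh(\delta)\phi_1\phi_1^\top,\qquad e^{\delta/2}K_--e^{-\delta/2}K_+=2\sinh(\delta)\phi_2\phi_2^\top.$$

The degrees are bounded, so $\|\phi_i\|\gtrsim1$. Applying both identities to $x$ gives $\|K_+x\|+\|K_-x\|\gtrsim\delta\sqrt R$. Since $\Omega\succeq(K_+^2+K_-^2)/(1+w)$, we obtain $\sqrt{\theta_2}\gtrsim R+\delta\sqrt R$. Finally, $\theta_2\le2w$, so $\mathcal T(1)=f(\theta_2)\gtrsim\sqrt{\theta_2}$. $\square$

### A.6 The Sharp Leading-Eigenvector Bound

*Proof of Theorem 4.* Add a source $(\phi,v)$, with $\|\phi\|^2=\lambda\le1$, to a family with operators $K_\pm$. Suppose all evidence lies in $[-B,B]$. By (2), $\mathcal A$ changes by

$$2\log\frac{1+e^{v/2}\alpha_+}{1+e^{-v/2}\alpha_-},\qquad\alpha_\pm=\phi^\top(I+K_\pm)^{-1}\phi\in[0,\lambda].\tag{19}$$

Differentiating in $v$, and using $\alpha_\pm\le\lambda\le1$, gives

$$0\le\frac{\partial\mathcal A}{\partial v}=\sum_\pm\frac{e^{\pm v/2}\alpha_\pm}{1+e^{\pm v/2}\alpha_\pm}\le\min\{1,2\cosh(B/2)\lambda\}.\tag{20}$$

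Since $K_-\preceq w^2K_+$, we also have

$$e^{v/2}\alpha_+-e^{-v/2}\alpha_-\le\phi^\top\big[w(I+K_+)^{-1}-w^{-1}(I+w^2K_+)^{-1}\big]\phi\le(w-w^{-1})\lambda.$$

The last step holds because $x\mapsto w/(1+x)-w^{-1}/(1+w^2x)$ is nonincreasing on $[0,\infty)$. For $x,y\ge0$ we have $(1+x)/(1+y)\le1+\max\{x-y,0\}$. Hence (19) is at most $2\log(1+2\sinh(B/2)\lambda)$.

Let $b_j=\max_{i\in G_j}e_i$, and raise all evidence in $G_j$ to $b_j$. By (20), this does not decrease $\mathcal A$. Let $\Phi_j$ be the feature matrix of $G_j$, and let $u_{jr}$ be an orthonormal eigenbasis of $L_{jj}$ that starts with the vector used in $H_{\rm comp}$. The group now has the same operators $K_\pm$ as the sources $(\Phi_ju_{jr},b_j)$, whose squared lengths are $\lambda_{jr}$.

Delete the sources with $r\ge2$ one at a time. Each deletion lowers $\mathcal A$ by at most $2\log(1+2\sinh(B/2)\lambda_{jr})$, and the remaining Gram matrix is $H_{\rm comp}$. Then move each $b_j$ to $a_j$. By (20), this changes $\mathcal A$ by at most $\delta_j\min\{1,2\cosh(B/2)\lambda_{j1}\}$. This bounds $\mathcal A(L,e)-\mathcal A(H_{\rm comp},a)$ from above. Negating $e$ and $a$ gives the bound from below.

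For sharpness, first take a single instance with $e_1=B$ and $a_1=0$. Then $R_{\rm spec}=0$, and the error is exactly $\delta_1=B$. Next take a Gaussian bag of two instances in one group, with $e_1=e_2=a_1=B$ and $\delta_1=0$. Its eigenvalues are $1$ and $\lambda=R_{\rm spec}$, and $\lambda\to0$ as the points approach each other. The error is

$$2\log\frac{1+w\lambda}{1+\lambda/w}=4\sinh(B/2)\lambda+O(\lambda^2).$$

Neither coefficient can therefore be lowered. $\square$
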